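# The price of exactness in simulating the underdamped Langevin diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chewi, Rakhlin and Zhang simulate the underdamped Langevin diffusion in dimension $d$ to high accuracy with $\widetilde O(d^{1/3})$ gradient queries per unit time. We determine the cost of removing the error altogether. Suppose that the smoothness, friction and horizon are of order one, and that the initial state and force have size $O(\sqrt d)$. Then sampling the diffusion exactly at $m$ equally spaced times takes $\Theta(\min\{d^{1/2}m^{1/4},\,d^{2/3}\})$ queries in expectation. Thus an exact path costs $\Theta(d^{2/3})$, while an exact draw from the transition kernel costs only $\Theta(d^{1/2})$. We also find the cost of the kernel at every total variation error $\varepsilon\le1/10$, up to a factor $\log^{1/3}d$. The lower bounds hold for well-conditioned potentials, even if each query returns the value and all derivatives. The algorithms use only gradients and do not need convexity. Computation between queries is unrestricted.

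## 1 Introduction

Many algorithms for sampling from $\pi\propto e^{-V}$ on $\mathbb R^d$ simulate the underdamped Langevin diffusion $Z_t=(X_t,P_t)$,
$$dX_t=P_t\,dt,\qquad dP_t=-(\gamma P_t+\nabla V(X_t))\,dt+\sqrt{2\gamma}\,dB_t. \tag{ULD}$$
This process feels the force at a continuum of points, while an algorithm sees it at finitely many. We ask how many points are needed to reproduce its law with no error at all.

### 1.1 Background

**High-accuracy simulation.** Chen, Chewi, Rakhlin and Zhang [CCRZ26] freeze the force over a short step. They then accept or reject the resulting path using an estimate of its Girsanov weight. Their Proposition 3.1 permits steps of length about $(\gamma/(d\log(1/\varepsilon)))^{1/3}$ at error $\varepsilon$, for unit smoothness and a state of typical size. This yields their $\widetilde O(\kappa^{2/3}d^{1/3})$ sampler for condition number $\kappa$.

**High accuracy vs. exactness.** Path-space rejection is exact in principle, but the estimated weight must be clipped to give a probability. Clipping is so rarely active that one might expect to remove it at little cost. There is precedent: for Lipschitz tilts of a Gaussian, accessed through function values, exact and approximate sampling have the same query complexity up to constants [VN26].

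### 1.2 Contributions

For (ULD), exactness has a polynomial price, and the price depends on how much of the path is requested.

Let $\mathcal V$ be the class of smooth $V$ with $\frac12I\preceq\nabla^2V\preceq2I$ and $|\nabla V(0)|\le\sqrt d$. An algorithm receives an initial state $z=(x,p)$ with $|x|,|p|\le2\sqrt d$. It must output $(Z_{1/m},Z_{2/m},\dots,Z_1)$ to total variation error $\varepsilon$, where $m=\infty$ stands for the whole path on $[0,1]$. Let $Q(m,\varepsilon)$ be the least achievable expected number of queries, in the worst case over $V\in\mathcal V$ and $z$. Write
$$\iota:=\min\{d,\log(1/\varepsilon)\}.$$
Both results assume that $d$ is sufficiently large and that $1/d\le\gamma\le1$. All implicit constants are universal.

> **Result 1.** For every $m\in\mathbb N\cup\{\infty\}$,
> $$Q(m,0)\asymp\min\{d^{1/2}(m/\gamma)^{1/4},\ d^{2/3}\gamma^{-1/3}\}.$$

At unit friction, no exact version of path-space rejection can therefore beat $d^{2/3}$, whatever its proposal or estimator. The transition kernel can be sampled polynomially faster, but only by an algorithm that does not produce the path.

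> **Result 2.** For $0\le\varepsilon\le1/10$,
> $$(d/\gamma)^{1/3}+(d\iota/\gamma)^{1/4}\ \lesssim\ Q(1,\varepsilon)\ \lesssim\ ((d/\gamma)\log d)^{1/3}+(d\iota/\gamma)^{1/4}.$$
> For $\varepsilon\le d^{-C}$, with $C$ a universal constant, $Q(\infty,\varepsilon)\gtrsim(d\iota/\gamma)^{1/3}$.

For paths, the step size of [CCRZ26] is thus optimal, including its logarithm, when $e^{-d}\le\varepsilon\le d^{-C}$. For the kernel, their dependence on $\varepsilon$ can be improved. At unit friction, error $\exp(-d^{1/3})$ costs only $O((d\log d)^{1/3})$ queries.

**Where the exponents come from.** Take $\gamma=1$. Over a step of length $h$, the frozen force is wrong by about $h\sqrt d$. The table shows the resulting change in the log-likelihood.

| Task | What the force error is paired with | Change | Steps |
|---|---|---|---|
| High accuracy | a typical noise increment | $h^{3/2}d^{1/2}$ | $d^{1/3}$ |
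| Exact kernel | the noise over the whole horizon, perfectly aligned | $h^2d$ | $d^{1/2}$ |
| Exact path | the noise in that step, perfectly aligned | $h^{3/2}d$ | $d^{2/3}$ |

The lower bounds hold because every output is aligned with some perturbation of $V$, which an exact algorithm must rule out.

The main difficulty is the upper bound for the kernel, where the steps are so long that clipping cannot be avoided. The clipping error is a signed measure, and its negative part must be subtracted from the output law. We steer each path that carries this error to the endpoint of an ordinary path, and subtract there. This repair is expensive but is invoked rarely.

These results concern simulation from a given state, over a horizon of order one. They give no lower bound for sampling from $\pi$.

### 1.3 Related work

**Exact simulation.** Rejection with Girsanov weights is classical in one dimension [BR05], and localization by stopping times appears in [CH13]. The multivariate algorithm of [BZ20] is exact but has infinite expected running time. Exact simulation of piecewise deterministic samplers is analyzed in [LL26]. Our basic step is a variant of the first-order rejection sampling (FORS) step of [CCDR26, CCRZ26], debiased by a randomized series as in [RG15].

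**Ideas used in the repair.** Mixing an accurate sampler with a rare, expensive correction is used for finite Markov chains in [GLMP24]. Our error probability is too large to pay for a brute-force correction. Steering two solutions together is the coupling by change of measure of [ATW06]; kinetic versions appear in [GW12, ACZ25]. We need a control of bounded variation that can be computed from finitely many queries.

**Lower bounds.** Lower bounds on the strong error for (ULD) are proved in [CLW21]. Our constant-accuracy bound, Proposition 5.2, adapts Bakhvalov's argument for quadrature [Bak59]. Theorem 5.1 uses the fact that an exact algorithm must be correct on every instance consistent with its queries. The same principle underlies impossibility results for Bernoulli factories and nonnegative estimators [KO94, JT15].

**Log-concave sampling.** The dimension dependence of high-accuracy sampling has since been reduced to $d^{1/5}$ [CCLZ26]. At constant accuracy and $\kappa=2$, it is subpolynomial [Ope26] and superpolylogarithmic [ZS26]. These results concern $\pi$ rather than the law of (ULD).

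### 1.4 AI usage

This manuscript, including its proofs, was written by a language model.

## 2 Preliminaries

**Oracles.** Our algorithms query $\nabla V$. Our lower bounds allow any *local* oracle, meaning one that gives the same answer for two potentials that agree near the query point. Between queries, an algorithm may perform any measurable randomized operation. In particular, it may store a Brownian path.

**Notation.** The letters $c,C$ denote positive universal constants. For a path $b$, we write $\|b\|=\sup_t|b_t|$ and
$$[b]_I=\sup_{r\ne s\in I}\frac{|b_r-b_s|}{|r-s|^{1/3}}.$$
We use two standard facts about Brownian motion on $[0,1]$. First, $\mathbb P(\|B\|>r)\le3^de^{-r^2/4}$. Second, each Hölder seminorm of exponent below $1/2$ has $q$-th moment $O_q(d^{q/2})$.

### 2.1 Rescaled dynamics

Suppose that $\nabla V$ is $\beta$-Lipschitz, and consider a horizon $T$ with $\beta T^2\le1$ and $\gamma T\le1$. Measure time in units of $T$, momentum in units of $\sqrt{\gamma T}$, and position in units of $T\sqrt{\gamma T}$. Splitting the noise into two independent standard Brownian motions $B$ and $\omega$ gives
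$$dx_t=p_t\,dt,\qquad dp_t=(F(x_t)-\gamma'p_t)\,dt+dB_t+d\omega_t,\qquad t\in[0,1]. \tag{1}$$
Here $\gamma'=\gamma T\le1$, and $F$ is $L$-Lipschitz with $L=\beta T^2\le1$. Sections 3 and 4 assume nothing else about $F$.

For a fixed continuous path $\omega$, let $\mathsf P^\omega(t,z)$ be the law of $z_1$ when (1) starts from $z$ at time $t$. Put
$$U(z):=|p|+|F(x)|+\sqrt d.$$
Suppose that $\dot x=p$ and $dp_t=(F(x_{r(t)})-\gamma'p_t)\,dt+dM_t$ on $[t_0,1]$, where $t_0\le r(t)\le t$ and $M$ is continuous. Grönwall's inequality gives
$$U(z_t)\le C\Big(U(z_{t_0})+\sup_{t_0\le r\le t}|M_r-M_{t_0}|\Big). \tag{2}$$

### 2.2 An unbiased estimator of the Girsanov weight

Let $I=[t,t+h]$ and $\sigma\in I$. Let $\mu,b:I\to\mathbb R^d$ be constant after $\sigma$. Assume that $\mu_t=0$, that $\mu$ is $\Lambda$-Lipschitz, and that $[b]_I<\infty$.

Draw a *seed* as follows. Choose a level $l\ge0$ with probability $\pi_l\propto2^{-l/3}$. Choose uniformly one of the $2^l$ dyadic subintervals $[r_0,r_2]$ of $I$, and let $r_1$ be its midpoint. Choose $r$ uniformly in $I$. Set
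$$v_s:=\frac{2^l}{\pi_l}(\mu_{r_1}-\mu_{r_0})\mathbf 1\{r_1<s\le r_2\wedge\sigma\},\qquad W:=\int_I\langle v_s,db_s\rangle-\frac h2|\mu_r|^2\mathbf 1\{r\le\sigma\}.$$
This uses three values of $\mu$.

**Lemma 2.1.** We have $\mathbb EW=\int_t^\sigma\langle\mu,db\rangle-\frac12\int_t^\sigma|\mu|^2$, and
$$|W|\le C\Lambda[b]_Ih^{4/3}+\Lambda^2h^3,\qquad\int_I|v|\le C\Lambda h^2,\qquad\int_I|v|^2\le C\Lambda^2h^3.$$

*Proof.* The function $v$ equals a constant of norm at most $C\Lambda h2^{l/3}$ on an interval of length at most $2^{-l}h$, and is zero elsewhere. This gives the bounds. The left Riemann sum for $\int\langle\mu,db\rangle$ vanishes at level $0$. From level $l$ to level $l+1$, it changes by $\sum\langle\mu_{r_1}-\mu_{r_0},b_{r_2}-b_{r_1}\rangle$, where the sum is over the intervals of level $l$. Summing over $l$ gives the mean. ∎

Now draw $J\ge1$ with $\mathbb P(J=k)=2^{-k}$, and form $W_1,\dots,W_J$ from independent seeds. Set
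$$\widehat w:=1+\frac{2^J}{J!}\prod_{i=1}^JW_i. \tag{3}$$
Then $\mathbb E\widehat w=e^{\mathbb EW}$ and $|\widehat w-1|\le e^{2\max_i|W_i|}$. If every $|W_i|\le\frac14$, then $\widehat w\in[\frac12,\frac32]$.

## 3 Exact simulation of the path

### 3.1 Proposal

Fix $\omega$. A *trial* of length $h$ from $(t,z)$, with $z=(x,p)$, has four steps.

1. Draw a fresh Brownian motion $B$ on $[t,t+h]$. Stop it at the first time $\sigma$ with $[B]_{[t,\sigma]}=C_0\sqrt d\,h^{1/6}$, or at $\sigma=t+h$ if there is none. The constant $C_0$ is chosen so that $\mathbb P(\sigma=t+h)\ge0.9$.
2. Let $\bar z$ solve (1) on $[t,\sigma]$ with the force frozen at $F(x)$.
3. Compute (3) with $b=B$ and $\mu_r=F(\bar x_r)-F(x)$.
4. With probability $\alpha:=\min\{1,\max\{0,\widehat w/2\}\}$, move to $(\sigma,\bar z_\sigma)$. Otherwise stay at $(t,z)$.

A trial makes $O(1)$ queries in expectation. By (2), $\mu$ is $\Lambda$-Lipschitz with $\Lambda=CL(U(z)+\|\omega\|)$. Only the restriction of $\omega$ to $[0,\sigma]$ enters the trial or this bound. The *clipping error* is
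$$\Delta:=\widehat w/2-\alpha.$$

### 3.2 Analysis

The *ideal trial* uses the signed weight $\widehat w/2$ in place of $\alpha$.

**Lemma 3.1.** The ideal trial stays put with probability $\frac12$, and otherwise follows (1) up to a stopping time. In particular,
$$\mathbb E\widehat w=1,\qquad\mathbb E[\widehat w\,\mathsf P^\omega(\sigma,\bar z_\sigma)]=\mathsf P^\omega(t,z). \tag{4}$$
If $\Lambda^2h^3\le\frac1{10}$, it advances time by the full length $h$ with probability at least $\frac14$. If $\Lambda\sqrt d\,h^{3/2}\le c$, then $\Delta=0$.

**Theorem 3.2 (Exact paths).** Given $\omega$ and $(t,z)$, the solution of (1) on $[t,1]$ can be sampled exactly with expected query count at most
$$C+C(1-t)\big(L\sqrt d\,(U(z)+\|\omega\|)\big)^{2/3}.$$

Both proofs are in Appendix A.

## 4 Exact simulation of the transition kernel

### 4.1 Algorithm

We start (1) from $z_0$ at time $0$. Set
$$U_0:=U(z_0),\qquad S:=LU_0,\qquad\lambda:=480\log(2U_0),\qquad\eta:=e^{-\lambda/16},$$
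$$n:=\big\lceil C_3\big(1+S^{1/2}d^{1/4}+S^{2/3}\lambda^{1/3}\big)\big\rceil,\qquad N:=20n,$$
$$\delta:=C_2\lambda S/n^2,\qquad R_j:=10\sqrt d+(N-j)\delta,\qquad\Omega_j:=\{\|\omega\|\le R_j\}.$$

The constants are chosen in order. First, $C_1$ is such that (2) gives $\sup_tU(z_t)\le C_1U_0$ for the solution of (1) whenever $\|B\|,\|\omega\|\le10\sqrt d$. Next, $C_2$ is fixed in Appendix B.2. Finally, $C_3$ is so large that
$$N\delta\le U_0,\qquad\lambda S^2/n^3\le c,\qquad2\delta R_0\le\lambda/32, \tag{5}$$with $c$ as small as needed below. This is possible because $S\le U_0$, $\lambda\le480U_0$, and
$$2\delta R_0=\lambda\big(20C_2S\sqrt d/n^2+40C_2^2\lambda S^2/n^3\big).$$

The state of the algorithm is $y=(t,z,\omega|_{[0,t]})$. Under $\mathbb P_y$, the path $\omega$ continues from time $t$ as a Brownian motion. To *finish* means to apply Theorem 3.2 from $(t,z)$ with the current $\omega$ and return the endpoint.

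**Algorithm 1.** Start with $t=0$ and $z=z_0$. Draw $\omega$, and finish if $\omega\notin\Omega_0$. Otherwise, for $j=0,\dots,N$:

1. Redraw $\omega\sim\mathbb P_y(\cdot\mid\Omega_j)$. Finish if $j=N$, or $U(z)>C_1U_0$, or $\sup_{r\le t}|\omega_r|>5\sqrt d$.
2. With probability $\eta$, return the output of $\mathrm{Repair}(j,y)$.
3. Finish if $\omega\notin\Omega_{j+1}$.
4. Run a trial of length $h=\min\{\sqrt{1-t}/n,\ (1-t)/2\}$. Update $y$ if it is accepted.

Every state that passes step 1 has $\mathbb P_y(\Omega_{j+1})\ge\frac12$. Since $R_0\le11U_0$, every trial in step 4 has $\Lambda\le CS$.

### 4.2 Analysis

From round $j$ onward, the output should have law
$$\nu_j(y):=\mathbb E_y[\mathsf P^\omega(t,z)\mid\Omega_j].$$
Clipping in step 4 causes the discrepancy
$$\mathcal D_j(y):=\mathbb E_y\big[\mathbf 1_{\Omega_{j+1}}\,\Delta\,\big(\mathsf P^\omega(\sigma,\bar z_\sigma)-\nu_{j+1}(y)\big)\ \big|\ \Omega_j\big].$$
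This is a signed measure of total mass zero. We first represent it with a weight that is uniformly small, rather than small on average.

**Lemma 4.1 (Tilted trial).** There is a modified trial, with expectation $\widetilde{\mathbb E}$ and $O(1)$ expected queries, that computes a weight $g$ with the following properties.

1. For each fixed $\omega$, we have $\mathbb E[\Delta\Phi]=\widetilde{\mathbb E}[g\Phi]$ for every bounded function $\Phi$ of the proposed path.
2. Its driving noise is a Brownian motion plus $\pm\lambda\int v$, where $v$ belongs to one of its seeds.
3. Whenever $\mu$ is $\Lambda$-Lipschitz with $\lambda\Lambda^2h^3\le c$, we have $|g|\le e^{-\lambda/8}$.

The next statement is the core of the upper bound.

**Proposition 4.2 (Repair).** For every $(j,y)$ that reaches step 2,
$$\nu_j(y)+\frac{1-\eta}\eta\,\mathcal D_j(y) \tag{6}$$
is a probability measure. A procedure $\mathrm{Repair}(j,y)$ samples it exactly with $O(U_0^{30})$ expected queries.

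**Theorem 4.3 (Transition kernel).**

(i) Algorithm 1 returns an exact sample of the solution of (1) at time $1$. Its expected query count is $O(1+S^{1/2}d^{1/4}+S^{2/3}\lambda^{1/3})$.

(ii) Suppose that $S\ge\sqrt d/2$ and $1\le\iota\le d$. A variant has total variation error at most $\frac12e^{-\iota}$ and expected query count $O(S^{1/2}\iota^{1/4}+S^{2/3}\lambda^{1/3})$.

The proofs are in Appendix B.

## 5 Lower bounds

### 5.1 Construction

We return to the units of (ULD) and perturb $V_0(x)=|x|^2/2$. Let $e_1$ be the direction of the initial momentum.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-4,4]$ and has compact support in $(-5,5)$. Let $\Psi(s)=\int_{-\infty}^s\psi$. For $0<\ell\le\sqrt d$, integers $i,j$ and a unit vector $u\perp e_1$, define
$$f_{j,u,i}(x):=c_0\ell^2\,\psi(x_1/\ell-10j)\,\Psi(\langle u,x\rangle/\ell-i).$$
Choose the universal constant $c_0$ so that $|\nabla f_{j,u,i}|\le\ell$ and $\|\nabla^2f_{j,u,i}\|_{\rm op}\le\frac12$. Then $V_0+f_{j,u,i}\in\mathcal V$.

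The perturbation is invisible to a local oracle outside the slab
$$\Sigma_j:=\{|x_1-10j\ell|<5\ell\}.$$
These slabs are disjoint. Also $\partial_uf_{j,u,i}\ge0$, so the perturbation never pushes in the direction $+u$.

### 5.2 Analysis

**Theorem 5.1 (Cost of high accuracy).** Let $d$ be sufficiently large, $1/d\le\gamma\le1$ and $0\le\varepsilon\le d^{-C}$. Fix $z=(x,p)$ with $|x|\le2\sqrt d$ and $\frac12\sqrt d\le|p|\le2\sqrt d$. Suppose that an algorithm with a local oracle samples $(Z_{1/m},\dots,Z_1)$ from $z$ to error $\varepsilon$ for every $V\in\mathcal V$. Then its expected query count on $V_0$ is at least
$$c\min\{(dm\iota/\gamma)^{1/4},\ (d\iota/\gamma)^{1/3}\}.$$

The condition on $z$ holds with high probability under the stationary law for $V_0$.

**Proposition 5.2 (Cost of constant accuracy).** For sufficiently large $d$ and $1/d\le\gamma\le1$, we have $Q(1,\frac1{10})\ge c(d/\gamma)^{1/3}$ with any local oracle.

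Both statements are proved in Appendix C. Appendix D deduces Results 1 and 2.

**Remark.** When $m=\gamma=1$, both proofs use $\ell\ge1$. Every derivative of order $k\ge3$ of the hard potentials then has Frobenius norm $O_k(1)$. Constant bounds on higher derivatives therefore do not reduce the cost of the kernel from a given state. In particular, the $d^{1/5}$ simulation bound of [CCRZ26, Theorem 4.1], which assumes a warm start, cannot be extended to every initial state of size $\sqrt d$.

## A Proofs from Section 3

### A.1 Proof of Lemma 3.1

The process $\mu$ is adapted, continuous and of bounded variation. Its Riemann–Stieltjes and Itô integrals therefore agree, and
$$\mathbb E[\widehat w\mid B]=w:=\exp\Big(\int_t^\sigma\langle\mu,dB\rangle-\frac12\int_t^\sigma|\mu|^2\Big).$$
Since $\mu$ is bounded, Girsanov's theorem applies. It shows that $\mathbb Ew=1$ and that $\bar z$ solves (1) on $[t,\sigma]$ under $w\,d\mathbb P$. This proves the first claim. The strong Markov property gives (4).

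If $\Lambda^2h^3\le\frac1{10}$, then $\mathbb E|w-1|\le(e^{1/10}-1)^{1/2}<0.4$. A full advance therefore has probability at least $\frac12(0.9-0.4)$.

Finally, Lemma 2.1 gives $|W|\le C\Lambda\sqrt d\,h^{3/2}+\Lambda^2h^3$. Under the last hypothesis this is at most $\frac14$, so $\Delta=0$. ∎

### A.2 Proof of Theorem 3.2

From the current state $(r,z_r)$, run a trial of length
$$h=\min\big\{1-r,\ c\big(1+L\sqrt d\,(U(z_r)+\|\omega\|)\big)^{-2/3}\big\},$$
and repeat. Every trial is ideal by Lemma 3.1. The accepted segments therefore form an initial part of a solution of (1).

Let $\mathcal U=\sup_{r\le1}U(z_r)+\|\omega\|$ along this solution. The number of full advances is at most $1+C(1-t)(1+L\sqrt d\,\mathcal U)^{2/3}$. The expected number of trials is at most four times the expected number of full advances. By (2), $\mathbb E\,\mathcal U\le C(U(z)+\|\omega\|)$. This proves both termination and the query bound. ∎

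## B Proofs from Section 4

### B.1 Proof of Lemma 4.1

Let $v^i$ belong to the $i$-th seed, and define
$$\rho:=\frac14\sum_{i=1}^J\sum_\pm\exp\Big(\pm\lambda\int\langle v^i,dB\rangle-\frac{\lambda^2}2\int|v^i|^2\Big).$$
Given the seeds, each $v^i$ is bounded and adapted. Since $\mathbb EJ=2$, we have $\mathbb E\rho=1$.

By Girsanov's theorem, $\rho\,d\mathbb P$ can be simulated as follows. Draw $J=k$ with probability $k2^{-k-1}$. Draw the seeds, and choose an index $i\le J$ and a sign uniformly. Add the drift $\pm\lambda v^i$ to the noise. The value of $v^i$ is determined before its support begins, so this can be done forward in time with $O(J)$ queries. Setting $g=\Delta/\rho$ gives claims 1 and 2.

Let $M=\max_i|W_i|$. The properties of (3) and Lemma 2.1 give
$$|\Delta|\le e^{2M}\mathbf 1\{M>\tfrac14\}\le e^{-(\lambda-2)/4}e^{\lambda M}\le4\rho\exp\Big(-\frac{\lambda-2}4+C\lambda^2\Lambda^2h^3\Big).$$
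If $C\lambda\Lambda^2h^3\le\frac1{16}$, this is at most $e^{-\lambda/8}\rho$, because $\lambda>300$. ∎

### B.2 Proof of Proposition 4.2

We construct two weighted paths $z_\cdot$ and $z'_\cdot$ on $[t,1]$ with the same endpoint. The first represents $\nu_j(y)$, and the second carries the clipping error. Until Step 4, $\omega$ has the unconditioned law $\mathbb P_y$. Let $B$ be an independent Brownian motion started at time $t$.

**Step 1: A fine mesh.** Set
$$\overline U_r=U_0+\sup_{t\le s\le r}(|B_s|+|\omega_s|).$$
The first *base point* is $t$. After a base point $s$, the next is the first $r$ with
$$\overline U_r\,\big([B]_{[s,r]}+r-s\big)=c, \tag{7}$$
or $1$ if there is none.

Let $H_B$ be the Hölder-$\frac25$ seminorm of $B$. Then $[B]_{[s,r]}\le H_B(r-s)^{1/15}$. Hence there are at most $C(\overline U_1(1+H_B))^{15}$ base points. For each $\omega\in\Omega_0$, their expected number is $O(U_0^{30})$.

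The *mesh* consists of the base points and some further stopping times added below. Write $\lfloor r\rfloor$ for the last mesh point not after $r$. Let $z_\cdot$ solve (1) from $(t,z)$ with force $F(x_{\lfloor r\rfloor})$.

Let $z'_\cdot$ first follow a tilted trial from $(t,z)$, driven by the same $B$ and $\omega$. Denote its weight by $g$ and its final time by $\sigma$, and add $\sigma$ to the mesh. If $\sup_{r\le\sigma}|\omega_r|>R_{j+1}$, abandon this second path. In that case take $u=0$ and $w'=1$ below, and its contribution will vanish.

Otherwise the tilted trial has $\Lambda\le CS$, so $|g|\le e^{-\lambda/8}$ by (5). Its tilt satisfies
$$\lambda\int|v|\le C\lambda Sh^2\le CU_0.$$
The tilted noise is at most $C\sqrt d$ up to time $\sigma$, so $|B|\le CU_0$ there. By (2), the forces used by the two paths differ by at most $CSh$ on $[t,\sigma]$. Hence $\chi:=x'-x$ satisfies
$$|\dot\chi_\sigma|\le C\lambda Sh^2,\qquad|\chi_\sigma|\le C\lambda Sh^3. \tag{8}$$

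**Step 2: Steering.** After $\sigma$, let $z'_\cdot$ solve (1) with force $F(x'_{\lfloor r\rfloor})+u_r$, for a control $u$ that we now choose. Write $\phi_r=F(x'_{\lfloor r\rfloor})-F(x_{\lfloor r\rfloor})$, so that
$$\ddot\chi+\gamma'\dot\chi=\phi+u.$$

Split $[\sigma,1)$ into consecutive stages $[s_k,s_{k+1})$ of lengths $\ell_k=2^{-k}(1-\sigma)$, for $k\ge1$. Put
$$D_k=|\chi_{s_k}|/\ell_k+|\dot\chi_{s_k}|.$$
If $D_k=0$, set $u=0$ from then on, so that the paths stay together.

Otherwise add $s_k$ to the mesh. Let $q$ be the cubic that matches $(\chi,\dot\chi)$ at $s_k$ and has $q=\dot q=0$ at $s_{k+1}$. On this stage use
$$u_r=\ddot q_r+\gamma'\dot q_r-\phi_{s_k}.$$
Hermite interpolation gives $|q|\le\ell_kD_k$. It also shows that the supremum and the variation of $u$ on the stage are at most $CD_k/\ell_k$.

The error $e=\chi-q$ has zero initial data and solves $\ddot e+\gamma'\dot e=\phi_r-\phi_{s_k}$. Let $M$ be the supremum of $|\chi|$ on the stage. The right-hand side has norm at most $2M$, so
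$$|\dot e|\le2\ell_kM,\qquad|e|\le\ell_k^2M.$$
Since $\ell_k\le\frac12$, it follows that $M\le2\ell_kD_k$. Therefore
$$D_{k+1}\le4\ell_kM\le8\cdot4^{-k}D_k,$$
and $\sum_k2^kD_k\le CD_1$.

Now use (8), together with $h^2\le(1-t)/n^2$ and $1-\sigma\ge(1-t)/2\ge h$. Writing $\mathrm{Var}(u)$ for the total variation, we obtain
$$\|u\|+\mathrm{Var}(u)\le\frac{CD_1}{1-\sigma}\le\frac{C\lambda S}{n^2}. \tag{9}$$
Under (5), this constant does not depend on $C_2$ or $C_3$. We choose $C_2\ge1$ at least this large, so that (9) is at most $\delta$.

If a stage has no base point in its interior, then $\phi$ is constant on it, and $D_{k+1}=0$. There are finitely many base points, so the paths meet and $z_1'=z_1$. The same observation shows that the mesh has at most twice as many points as the base mesh, plus a constant.

**Step 3: Weights.** Let $\mu_r=F(x_r)-F(x_{\lfloor r\rfloor})$, and define $\mu'$ in the same way from $x'$. Set $u=0$ before $\sigma$, and put
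$$w=e^{\int_t^1\langle\mu,dB\rangle-\frac12\int_t^1|\mu|^2},\qquad w'=e^{\int_\sigma^1\langle\mu',dB\rangle-\frac12\int_\sigma^1|\mu'|^2},$$
$$H=e^{-\int\langle u,d\omega\rangle-\frac12\int|u|^2},\qquad\omega'_r=\omega_r+\int_0^ru.$$
All three integrands are adapted, and they are bounded by (2), (7) and (9).

Under the weight $w$, the path $z_\cdot$ solves (1). Under $w'H$, the law up to $\sigma$ is unchanged. After $\sigma$, the processes $B-\int\mu'$ and $\omega'$ are independent Brownian motions, and they drive $z'_\cdot$ through (1).

Let $\Omega'=\{\|\omega'\|\le R_{j+1}\}$. By Lemma 4.1 and the equality $z'_1=z_1$, every bounded $\varphi$ satisfies
$$\mathbb E_y[\mathbf 1_{\Omega_i}\,w\,\varphi(z_1)]=\mathbb E_y[\mathbf 1_{\Omega_i}\,\mathsf P^\omega(t,z)\varphi],\qquad i=j,\ j+1, \tag{10}$$
$$\mathbb E_y[\mathbf 1_{\Omega'}\,g\,w'H\,\varphi(z_1)]=\mathbb E_y[\mathbf 1_{\Omega_{j+1}}\,\Delta\,\mathsf P^\omega(\sigma,\bar z_\sigma)\varphi]. \tag{11}$$
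The right-hand side of (11) refers to an ordinary, untilted trial.

By (9), $\|\omega'-\omega\|\le\delta$, so $\Omega'\subset\Omega_j$. On $\Omega_j$, integration by parts and (5) give
$$H\le e^{2\delta R_0}\le e^{\lambda/32}. \tag{12}$$

To estimate $\log w$, choose a mesh interval $I$ with probability proportional to its length. Apply Lemma 2.1 on $I$, and divide the result by the probability of choosing $I$. By (2) and (7), the estimator is bounded by
$$C\overline U[B]_I|I|^{1/3}+C\overline U^2|I|^2\le\tfrac14.$$
Here $\overline U$ is evaluated at the right end of $I$, and the constant in (7) is chosen small enough. Formula (3) now gives a conditionally unbiased estimator $\widetilde w\in[\frac12,\frac32]$ of $w$. We obtain $\widetilde w'$ in the same way.

**Step 4: Rejection.** Run an independent tilted trial, with its own path $\omega$ drawn from $\mathbb P_y(\cdot\mid\Omega_{j+1})$. Its weight $g_2$ satisfies
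$$|g_2|\le e^{-\lambda/8},\qquad\mathbb Eg_2=\mathbb E_y[\Delta\mid\Omega_{j+1}].$$
Define
$$\Xi:=\widetilde w+\frac{1-\eta}\eta\big(\mathbf 1_{\Omega'}\,gH\widetilde w'-\mathbf 1_{\Omega_{j+1}}\,g_2\widetilde w\big).$$
On $\Omega_j$, the second term has absolute value at most
$$3e^{\lambda/16-\lambda/8+\lambda/32}\le\tfrac12.$$
Hence $0\le\Xi\le2$.

By (10), (11) and the inclusion $\Omega'\subset\Omega_j$, the quantity $\mathbb E_y[\Xi\,\varphi(z_1)\mid\Omega_j]$ is the integral of $\varphi$ against (6). So (6) is nonnegative. Its mass is one.

The procedure $\mathrm{Repair}(j,y)$ carries out this construction with $\omega\sim\mathbb P_y(\cdot\mid\Omega_j)$. It accepts $z_1$ with probability $\Xi/2$, and otherwise starts again. It needs two attempts on average, each with expected cost $O(U_0^{30})$. ∎

### B.3 Proof of Theorem 4.3

**Exactness.** We show by backward induction that the output from round $j$ and state $y$ has law $\nu_j(y)$. This is immediate when step 1 finishes, and in particular when $j=N$.

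Otherwise, condition on not calling the repair. By induction, the output has law
$$\mathbb E_y\Big[\mathbf 1_{\Omega_{j+1}^c}\mathsf P^\omega(t,z)+\mathbf 1_{\Omega_{j+1}}\big(\alpha\,\mathsf P^\omega(\sigma,\bar z_\sigma)+(1-\alpha)\,\nu_{j+1}(y)\big)\ \Big|\ \Omega_j\Big].$$
Here we used that $\sigma$ is independent of $\omega$ and that the trial sees only $\omega|_{[0,\sigma]}$. Redrawing the rest of $\omega$ after an acceptance therefore leaves the joint law unchanged.

With $\widehat w/2$ in place of $\alpha$, this expression equals $\nu_j(y)$ by (4). As written, it therefore equals $\nu_j(y)-\mathcal D_j(y)$. Mixing it with (6), with probabilities $1-\eta$ and $\eta$, gives $\nu_j(y)$. The initial draw of $\omega$ accounts for $\Omega_0^c$.

**Cost.** Trials cost $O(N)$ in expectation. Repairs cost $O(N\eta U_0^{30})=O(N)$.

Put $A=S\sqrt d$. Finishing before the loop contributes $O(1+A^{2/3}e^{-d})$, by Theorem 3.2 and the Brownian tail bound. Within the loop, $U(z)+\|\omega\|\le CU_0$. Finishing at time $t$ therefore costs $O(1+(1-t)A^{2/3})$.

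It remains to bound the mean of $1-t$ at a finish. Deleting step 2 can only increase this contribution. Next replace the trials by ideal trials. By Lemma 4.1, this changes the law of the loop by at most $Ne^{-\lambda/8}$ in total variation.

In the ideal loop, the induction above also applies to the joint law of the entire path and the final $\omega$. That law is the one given by (1). A finish before round $N$ requires $\|\omega\|>5\sqrt d$ or $\sup_rU(z_r)>C_1U_0$. It therefore has probability $O(e^{-d})$.

Each ideal trial is a full advance with conditional probability at least $\frac14$. A full advance either halves $1-t$ or reduces $\sqrt{1-t}$ by at least $1/(2n)$. The latter can happen at most $2n$ times. Runs that reach round $N$ thus contribute at most
$$2^{2n}(7/8)^N\le e^{-n}$$
to the mean of $1-t$.

The total expected cost is
$$O\big(N+A^{2/3}(e^{-d}+e^{-n}+Ne^{-\lambda/8})\big). \tag{13}$$
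This is $O(n)$, because $A^{2/3}e^{-d}\le S^{2/3}$, $A\le n^2$ and $A\le U_0^2$. This proves (i).

**Positive error.** For (ii), replace $d^{1/4}$ by $\iota^{1/4}$ in the definition of $n$. The last inequality in (5) may now fail, but it was used only in (12). We therefore replace $H$ by $\min\{H,e^{\lambda/32}\}$ in $\Xi$, which keeps $\Xi\in[0,2]$.

Under the weight $w'H$,
$$\log H=-\int\langle u,d\omega'\rangle+\frac12\int|u|^2.$$
For large $C_3$, we have $\delta^2\le\lambda/32$ and $\delta\le c\lambda/\sqrt\iota$. The exponential martingale inequality gives
$$\mathbb E_y[w'H\,\mathbf 1\{H>e^{\lambda/32}\}]\le\exp\Big(-\frac{(\lambda/64)^2}{2\delta^2}\Big)\le e^{-\iota}.$$
Since $\mathbb P_y(\Omega_j)\ge\frac12$, the modified repair differs from the signed measure (6) by at most
$$C\eta^{-1}e^{-\lambda/8}e^{-\iota}\le\tfrac12e^{-\iota}$$
on every event. Its acceptance probability remains at least $\frac14$. A run calls the repair at most once, so the same error bound holds for the output.

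Finally, $S\ge\sqrt d/2$ gives $A\le2S^2\le2n^3$. Hence (13) is still $O(n)$. ∎

## C Proofs from Section 5

Let $a$ solve $\ddot a+\gamma\dot a+a=0$ with $a(0)=0$ and $\dot a(0)=1$. The explicit solution satisfies $t/2\le a(t)\le t$ and $|\dot a(t)|\le1$ on $[0,1]$.

Drive the diffusions $Z^0$ for $V_0$ and $Z$ for $V_0+f$ with the same noise. Then
$$X_t-X_t^0=-\int_0^ta(t-r)\nabla f(X_r)\,dr. \tag{14}$$
If $|\nabla f|\le\ell$, this gives $|X_t-X^0_t|\le\ell/2$ and $|P_t-P_t^0|\le\ell$ on $[0,1]$.

A *free trajectory* is a solution of (ULD) for $V_0$ without noise. Along it, the norm of the position–momentum pair in any fixed direction is nonincreasing.

### C.1 Proof of Theorem 5.1

**Step 1: Scales.** We choose universal constants in the following order: $\theta$ small, $K$ large, and $K'$ larger. Put
$$\tau_0=K'(\gamma/(d\iota))^{1/3}.$$
If $1/m\ge\tau_0$, let $\tau=1/m$. Otherwise let $\tau\in[\tau_0,2\tau_0]$ be a multiple of $1/m$, taking $\tau=\tau_0$ when $m=\infty$. Set
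$$\ell=K(\gamma\tau d/\iota)^{1/4}.$$
Then $1/d\le\tau\le1$ and $d^{-1/2}\le\ell\le10^{-4}\tau\sqrt d$. It suffices to prove the lower bound $c\sqrt d/\ell$. We use the times $t_k=k\tau$ with $0\le t_k\le\frac1{50}$.

Fix a unit vector $u\perp e_1$. Let $\mathcal A$ be the event that, in both directions $e_1$ and $u$, the position–momentum pair of $Z^0$ stays within $\sqrt d/100$ of its mean on $[0,1]$. Gaussian tail bounds give $\mathbb P(\mathcal A^c)\le Ce^{-c_1d}$, for a universal $c_1\in(0,1]$.

On $\mathcal A$, these pairs have norm at most $4\sqrt d$. The mean acceleration is at most $4\sqrt d$, so the velocity along $e_1$ is at least $\sqrt d/4$ up to time $\frac1{25}$. Both facts also hold for free trajectories continued from $Z^0$.

**Step 2: Tests.** Let $D_j$ be the set of states with the following two properties.

- The position satisfies $x_1\le(10j-5)\ell$.
- The free trajectory $\bar x$ from that state reaches $\{x_1=10j\ell\}$ within time $\tau/50$.

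Denote the first such time by $s$. For a path with $Z_{t_k}\in D_j$, let $\bar x$ be the free trajectory from $Z_{t_k}$, and define
$$G=\frac{X_{t_{k+1}}-\bar x(\tau)}\varsigma,\qquad\varsigma^2=2\gamma\int_0^\tau a^2\le\gamma\tau^3.$$
Under $V_0$, the vector $G$ is standard Gaussian given the past. Let $G^\perp$ be its projection onto $\{e_1,u\}^\perp$, and put
$$Y=\langle u,G\rangle,\qquad b=\theta\sqrt{\iota/d}\,|G^\perp|.$$
Let $\varrho$ be the covariance of $\langle u,X_{t_k+s}\rangle$ and $Y$ under $V_0$, given $Z_{t_k}$. Then $|\varrho|\le\varsigma$. Let $i_*$ be the integer nearest to $(\langle u,\bar x(s)\rangle+\varrho b)/\ell$.

Define
$$E_u=\{Z_{t_k}\in D_j,\ Y\ge b\},\qquad E_{u,i}=E_u\cap\{i_*=i,\ \tfrac12\sqrt d\le|G^\perp|\le2\sqrt d\}.$$
These events depend only on the requested output. Write $\mathbb P_0$ for the law of the diffusion under $V_0$. After decreasing $c_1$ if necessary, the events $E_{u,i}$ with $|i|\le7d$ cover $E_u$ up to $\mathbb P_0$-probability $Ce^{-c_1d}$.

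**Step 3: One perturbation suppresses each test.** Let $Z$ be the diffusion for $V_0+f_{j,u,i}$. We claim that
$$\mathbb P(Z\in E_{u,i})\le\tfrac14\mathbb P_0(E_{u,i})+Ce^{-c_1d}. \tag{15}$$

Work on $\mathcal A\cap\{Z\in E_{u,i}\}$. By (14), the first coordinate of $X$ is increasing up to $t_k$. The path has therefore not yet entered $\Sigma_j$, and $Z_{t_k}=Z^0_{t_k}$.

The perturbation acts only in the span of $e_1$ and $u$. Hence $G^\perp$, $b$ and $i_*$ agree for the two paths. Since $\partial_uf_{j,u,i}\ge0$, we also have $Y\le Y^0$. In particular, $Z^0\in E_{u,i}$.

Say that $Z^0$ *hits* if the coordinates of $X^0_{t_k+s}$ along $e_1$ and $u$ are within $\ell$ of $10j\ell$ and $\langle u,\bar x(s)\rangle+\varrho b$, respectively. After a hit, the corresponding coordinates of $X$ stay within $3\ell$ of $10j\ell$ and $i\ell$ for time $\ell/(4\sqrt d)$. During that time,
$$\partial_uf_{j,u,i}(X_r)=c_0\ell,\qquad a(t_{k+1}-r)\ge\tau/4.$$
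By (14), a hit therefore implies
$$Y^0-Y\ge\zeta:=\frac{c_0\ell^2}{16\sqrt{\gamma\tau d}}=\frac{c_0K^2}{16\sqrt\iota}.$$
Since $b\ge\theta\sqrt\iota/2$, we have $b\zeta\ge2$ for large $K$.

Now consider $Z^0$ alone, without conditioning on $\mathcal A$. Condition on $Z^0_{t_k}$, on $G^\perp$, and on $Y^0\ge b$. The event $Y^0\ge b+\zeta$ has probability at most $e^{-b\zeta}\le e^{-2}$.

The overshoot $Y^0-b$ has second moment at most $1$. Each of the two deviations in the definition of a hit thus has second moment at most $\varsigma^2$. By Chebyshev's inequality, there is no hit with probability at most $2\varsigma^2/\ell^2\le2/K^2$. Since $e^{-2}+2/K^2\le\frac14$, this proves (15).

**Step 4: The algorithm must query the slab.** Run the algorithm on $V_0$, and call its output $\widehat Z$. Let $\mathcal M_j$ be the event that it makes no query in $\Sigma_j$. On this event, the same random choices give the same output on every $V_0+f_{j,u,i}$. Hence
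$$\mathbb P(\mathcal M_j,\ \widehat Z\in E_{u,i})\le\tfrac14\mathbb P_0(E_{u,i})+\varepsilon+Ce^{-c_1d}.$$
Sum over $|i|\le7d$ and use $\varepsilon\le e^{-\iota}$ to obtain
$$\mathbb P(\mathcal M_j,\ \widehat Z\in E_u)\le\tfrac14\mathbb P_0(E_u)+Cd\,e^{-c_1\iota}. \tag{16}$$

Now average over uniform unit vectors $u\perp e_1$. The condition $Y\ge b$ describes a cone around $u$. Whenever $G$ has a nonzero projection onto $e_1^\perp$, the probability of this condition over $u$ is a number $p_*$ that does not depend on $G$. When the projection is zero, the probability is $1$.

Evaluating $p_*$ with a Gaussian $G$ gives
$$p_*\ge\tfrac12\,\mathbb P\big(\mathsf N(0,1)\ge2\theta\sqrt\iota\big)\ge ce^{-4\theta^2\iota}.$$
Take $8\theta^2\le c_1$. By hypothesis, $\iota\ge C\log d$ with $C$ large. Dividing the averaged inequality (16) by $p_*$ therefore gives
$$\mathbb P(\mathcal M_j,\ \widehat Z_{t_k}\in D_j)\le\tfrac14\mathbb P_0(Z_{t_k}\in D_j)+d^{-5}.$$
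Consequently,
$$\mathbb P(\mathcal M_j^c,\ \widehat Z_{t_k}\in D_j)\ge\tfrac34\mathbb P_0(Z_{t_k}\in D_j)-2d^{-5}. \tag{17}$$

**Step 5: Counting slabs.** On $\mathcal A$, each free trajectory advances along $e_1$ by between $\tau\sqrt d/200$ and $2\tau\sqrt d/25$ in time $\tau/50$. Thus each $Z^0_{t_k}$ belongs to at least $c\tau\sqrt d/\ell$ of the sets $D_j$, all with $|j|\le d$. There are at least $1/(50\tau)$ values of $k$.

Between consecutive times $t_k$, the diffusion advances by at least $\tau\sqrt d/4$. So no $j$ occurs for two values of $k$. This last property also holds for $\widehat Z$, except with probability $\varepsilon+Ce^{-c_1d}$.

Sum (17) over the at most $3d^2$ pairs $(j,k)$. The left-hand side is at most the expected number of slabs queried, plus $o(1)$. The right-hand side is at least $c\sqrt d/\ell-o(1)$. The slabs are disjoint, so the theorem follows. ∎

### C.2 Proof of Proposition 5.2

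Start from $(0,\sqrt d\,e_1)$. For a large constant $K$, set
$$\ell=K\gamma^{1/3}d^{1/6},\qquad M=\lfloor\sqrt d/(50\ell)\rfloor,\qquad f=\sum_{j=1}^M\xi_jf_{j,e_2,0},$$
where the $\xi_j$ are independent uniform signs. The supports are disjoint, so $V_0+f\in\mathcal V$ and $|\nabla f|\le\ell$.

With probability at least $0.99$, the first two position–momentum pairs of $Z^0$ stay within $C\sqrt\gamma\le\ell$ of their means. On this event, (14) shows that the second coordinate of $X_t$ stays in $[-2\ell,2\ell]$. It also shows that the first position and momentum coordinates stay within $2\ell$ of $\sqrt d\,a(t)$ and $\sqrt d\,\dot a(t)$.

We have $\dot a(t)\ge1-t-t^2/2\ge\frac38$ on $[0,\frac12]$, and $a\ge\frac14$ on $[\frac12,1]$. Each of the $M$ slabs is therefore crossed once, before time $\frac12$, at speed of order $\sqrt d$.

By (14), slab $j$ changes $\langle e_2,X_1\rangle$ by $-\xi_jq_j$, where
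$$q_j=c_0\ell\int_0^{1/2}a(1-r)\,\psi(\langle e_1,X_r\rangle/\ell-10j)\,dr.$$
Let $\bar q_j$ be the same integral along the mean path. Then $\bar q_j\asymp q:=\ell^2/\sqrt d$.

Change variables from time to the first position coordinate. At equal positions, the times of the two paths differ by $O(\ell/\sqrt d)$ and their speeds by $O(\ell)$. Hence $q_j=\bar q_j(1+O(1/M))$. Since $q\sqrt M\asymp K^{3/2}\sqrt\gamma$,
$$\Big|\langle e_2,X_1\rangle+\sum_j\xi_j\bar q_j\Big|\le C(\sqrt\gamma+q)\le C(K^{-3/2}+M^{-1/2})\,q\sqrt M. \tag{18}$$
An output with error $\frac1{10}$ must satisfy (18) with probability at least $0.89$.

Suppose that the algorithm makes at most $M/10$ queries in expectation. With probability at least $\frac45$, it leaves at least $M/2$ slabs unqueried. Given its randomness and all answers, the signs of those slabs remain independent and uniform. By the Berry–Esseen theorem, its output then satisfies (18) with conditional probability at most
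$$C(K^{-3/2}+M^{-1/2})\le\tfrac1{10}.$$
The overall probability is at most $0.3$, which is a contradiction. Since $M\asymp(d/\gamma)^{1/3}$, the claim follows. ∎

## D Proofs of Results 1 and 2

**Lower bounds.** These follow from Theorem 5.1 and Proposition 5.2. When $\varepsilon>d^{-C}$, the term $(d\iota/\gamma)^{1/4}$ is $O((d/\gamma)^{1/3})$, so Proposition 5.2 suffices.

**Upper bounds.** Take $\beta=2$, and set $\mathcal E(z)=|p|^2+|\nabla V(x)|^2+d$. Grönwall's inequality gives $\mathbb E\,\mathcal E(Z_t)=O(d)$ for $t\le1$. On an interval of length $T\le\frac12$, the rescaled parameters satisfy
$$U_0\lesssim\sqrt{\mathcal E/(\gamma T)},\qquad S\lesssim T^{3/2}\sqrt{\mathcal E/\gamma}.$$
Our query bounds grow at most linearly in $\mathcal E/d$. In expectation, we may therefore substitute $\mathcal E=d$ at the cost of a constant factor.

Draw $\omega$ and apply Theorem 3.2 on each of two intervals of length $\frac12$. This gives
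$$Q(m,0)\le Q(\infty,0)\lesssim d^{2/3}\gamma^{-1/3}.$$

If $m\le d^{2/3}\gamma^{-1/3}$, instead apply Theorem 4.3(i) on $2m$ consecutive intervals of length $1/(2m)$. Here $S\lesssim d$ and $\lambda\lesssim\log d$, so $S^{2/3}\lambda^{1/3}\lesssim S^{1/2}d^{1/4}$. The total cost is
$$O\big(m+d^{1/2}(m/\gamma)^{1/4}\big)=O\big(d^{1/2}(m/\gamma)^{1/4}\big).$$
This proves Result 1, and also Result 2 when $\iota=d$.

If $\iota<d$, apply Theorem 4.3(ii) on two intervals of length $\frac12$. There $L=\frac12$, so $S\ge\sqrt d/2$. The total error is at most $e^{-\iota}=\varepsilon$.

The approximate state after the first interval also has $\mathbb E\,\mathcal E=O(d)$. Indeed, states within the loop satisfy $U(z)\le CU_0$, and (2) bounds the second moment of $U$ by $CU_0^2$ after a finish or a repair. The total expected cost is therefore
$$O\big(((d/\gamma)\log d)^{1/3}+(d\iota/\gamma)^{1/4}\big).\qquad∎$$
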